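# A Short Convergence Proof for the High-Gain Observer with Limited Gain Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Astolfi and Marconi introduced an observer with $2n-2$ states, for systems in canonical observability form, whose gain parameter is at most squared. We prove their error bound with one substitution and one integral inequality. The proof covers all coefficients for which the error matrix is Hurwitz, under the Lipschitz condition on the observer nonlinearity that the original proof also uses. The binomial theorem supplies such coefficients in closed form. An appendix, not needed for these results, shows that positive coefficients cannot assign every Hurwitz spectrum when $n$ is large.

**Index Terms.** Nonlinear observers, high-gain observers, input-to-state stability.

## I. Introduction

This note concerns the estimation of the state of

$$
\dot x_i=x_{i+1}+d_i(x,t)\quad(1\le i\le n),\qquad x_{n+1}:=\varphi(x),\qquad y=x_1+\nu(t).
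\tag{1}
$$

Here $n\ge2$, the state $x=(x_1,\dots,x_n)$ evolves in a set $\mathcal X\subseteq\mathbb R^n$, and the disturbance $d$ and the noise $\nu$ are bounded and measurable. An observer uses a substitute $\varphi_s:\mathbb R^n\to\mathbb R$ for $\varphi$. We assume that, for some $L\ge0$,

$$
|\varphi_s(x')-\varphi(x)|\le L\|x'-x\|\qquad\text{for all }x\in\mathcal X,\ x'\in\mathbb R^n .
\tag{2}
$$

This holds, for instance, if $\mathcal X$ is compact and $\varphi_s$ is a bounded, locally Lipschitz extension of $\varphi|_{\mathcal X}$.

The classical high-gain observer [2], [3] makes the error decay at a rate proportional to a parameter $\ell$, using gains of order $\ell,\dots,\ell^n$. Astolfi and Marconi [1, Proposition 1] obtained the same error bound using only $\ell$ and $\ell^2$. Their design was later developed in [4], extended to more general canonical forms in [5], and modified to avoid peaking in [6].

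The argument of [1], which is the simplest we know for this result, has two parts. The first finds stabilising coefficients by a recursion that solves $n-2$ polynomial equations. The second derives and rescales three kinds of error blocks, solves a Lyapunov equation, establishes an input-to-state dissipation implication, and converts it into a bound on trajectories.

We shorten both parts. The recursion is replaced by the explicit coefficients $2$ and $(n-i)/i$. In the error analysis, we treat the measurement and the nonlinearity as the two boundary values of a chain of identical equations. One substitution then handles all blocks, and the external inputs become exactly the quantities in the desired bound. Variation of constants gives that bound with explicit constants. No Lyapunov function or comparison lemma is needed.

The tools are classical. Our scaling is that of [1] multiplied by $\ell^{n-1}$. Perturbing a stable linear system by variation of constants is standard [7], and exponentially weighted maxima go back to Bielecki [8].

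## II. Main Result

Put $m=n-1$. Given real coefficients $K_i=(k_{i1},k_{i2})^T$, $1\le i\le m$, let $M\in\mathbb R^{2m\times2m}$ be the matrix of the linear map that sends $\varepsilon=(u_1,v_1,\dots,u_m,v_m)$ to the vector with blocks

$$
(M\varepsilon)_i=\begin{pmatrix}v_i\\ v_{i+1}\end{pmatrix}+K_i\,(v_{i-1}-u_i),\qquad 1\le i\le m,
\tag{3}
$$

where $v_0$ and $v_n$ are read as $0$. This is the block-tridiagonal matrix $M$ of [1]. The following lemma serves only to show that $M$ can be made Hurwitz. Its proof is in Appendix A.

**Lemma 1.** *With $p_0=1$ and $p_i=k_{12}k_{22}\cdots k_{i2}$,*

$$
\det(\lambda I-M)=\sum_{i=0}^{m}p_i\prod_{j=i+1}^{m}\lambda(\lambda+k_{j1}).
\tag{4}
$$

*In particular, the positive coefficients $k_{i1}=2$, $k_{i2}=(n-i)/i$ give $\det(\lambda I-M)=(\lambda+1)^{2n-2}$.*

The observer of [1] has state $\xi=(\xi_{11},\xi_{12},\dots,\xi_{m1},\xi_{m2})$ and produces two estimates,

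$$
\hat x'=(\xi_{11},\xi_{21},\dots,\xi_{m1},\xi_{m2}),\qquad
\hat x''=(\xi_{11},\xi_{12},\xi_{22},\dots,\xi_{m2}).
$$

With the boundary values $\xi_{02}:=y$ and $\xi_{n2}:=\varphi_s(\hat x')$, its equations are

$$
\begin{aligned}
\dot\xi_{i1}&=\xi_{i2}+\ell\,k_{i1}(\xi_{i-1,2}-\xi_{i1}),\\
\dot\xi_{i2}&=\xi_{i+1,2}+\ell^2k_{i2}(\xi_{i-1,2}-\xi_{i1}),
\end{aligned}
\qquad 1\le i\le m .
\tag{5}
$$

Write $\hat{\mathbf x}=\operatorname{col}(\hat x',\hat x'')$, $\mathbf x=\operatorname{col}(x,x)$ and $\Gamma(\ell)=\operatorname{diag}(\ell^{n-1},\dots,\ell,1)$. Solutions are absolutely continuous, norms are Euclidean, and $\|\cdot\|_\infty$ is the supremum over time along the solution.

**Proposition 1** (Astolfi and Marconi). *Suppose that $M$ is Hurwitz and that (2) holds. There are $c_1,\dots,c_4>0$ and $\ell^\star\ge1$ such that, for every $\ell\ge\ell^\star$, every solution of (1), (5), with arbitrary $\xi(0)$, satisfies*

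$$
\|\hat{\mathbf x}(t)-\mathbf x(t)\|\le\max\Big\{c_1\ell^{n-1}e^{-c_2\ell t}\|\hat{\mathbf x}(0)-\mathbf x(0)\|,\ \ c_3\big\|\tfrac1\ell\Gamma(\ell)d\big\|_\infty,\ \ c_4\ell^{n-1}\|\nu\|_\infty\Big\}
\tag{6}
$$

*as long as $x$ remains in $\mathcal X$.*

*Proof.* Choose $\kappa,\beta>0$ with $\|e^{M\tau}\|\le\kappa e^{-2\beta\tau}$ for $\tau\ge0$, and let $\ell\ge\ell^\star:=\max\{1,2\kappa L/\beta\}$. Set $\delta=\frac1\ell\Gamma(\ell)d$ and

$$
u_i=\ell^{n-i}(\xi_{i1}-x_i)\quad(1\le i\le m),\qquad
v_i=\ell^{n-1-i}(\xi_{i2}-x_{i+1})\quad(0\le i\le n).
$$

Subtracting (1) from (5) gives

$$
\frac1\ell\begin{pmatrix}\dot u_i\\ \dot v_i\end{pmatrix}
=\begin{pmatrix}v_i\\ v_{i+1}\end{pmatrix}+K_i\,(v_{i-1}-u_i)-\begin{pmatrix}\delta_i\\ \delta_{i+1}\end{pmatrix},\qquad 1\le i\le m .
$$

By (3), this reads $\dot\varepsilon=\ell(M\varepsilon+w)$. The vector $w$ collects the terms in $\delta$ and in the boundary values $v_0=\ell^{n-1}\nu$ and $v_n=(\varphi_s(\hat x')-\varphi(x))/\ell$. The weights in $\varepsilon$ all lie in $[1,\ell^{n-1}]$, so $\|\hat x'-x\|\le\|\varepsilon\|$. Hence (2) gives

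$$
\|w\|\le\frac L\ell\|\varepsilon\|+W,\qquad W:=2\|\delta\|_\infty+\|K_1\|\,\ell^{n-1}\|\nu\|_\infty .
$$

Fix $t$, and let $S$ be the maximum of $e^{\beta\ell s}\|\varepsilon(s)\|$ over $[0,t]$. At a time $s$ where it is attained, variation of constants yields

$$
S\le\kappa\|\varepsilon(0)\|+\kappa\ell\int_0^s e^{-\beta\ell(s-r)}\,e^{\beta\ell r}\|w(r)\|\,dr
\le\kappa\|\varepsilon(0)\|+\frac{\kappa L}{\beta\ell}\,S+\frac\kappa\beta\,e^{\beta\ell t}W .
$$

The coefficient of $S$ on the right is at most $1/2$. Therefore

$$
\|\varepsilon(t)\|\le e^{-\beta\ell t}S\le2\kappa e^{-\beta\ell t}\|\varepsilon(0)\|+\frac{2\kappa}\beta W .
\tag{7}
$$

The vector $\hat{\mathbf x}-\mathbf x$ lists each entry of $\varepsilon$, without its weight, once or twice. Thus $\frac12\|\hat{\mathbf x}-\mathbf x\|\le\|\varepsilon\|\le\ell^{n-1}\|\hat{\mathbf x}-\mathbf x\|$. Bounding a sum of three terms by three times the largest turns (7) into (6), with

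$$
c_1=12\kappa,\qquad c_2=\beta,\qquad c_3=24\kappa/\beta,\qquad c_4=12\kappa\|K_1\|/\beta .\qquad\triangleleft
$$

## III. About the Hypothesis on $\varphi_s$

The statement in [1] asks that $\varphi_s$ be bounded and agree on $\mathcal X$ with $\varphi$, which is taken to be Lipschitz there. Its proof infers the inequality $\|\ell^{-(n-1)}\Delta\varphi_\ell(\varepsilon,x)\|\le\delta_1\|\varepsilon\|$, in the notation of that paper, for all $\varepsilon$, all $x\in\mathcal X$ and all $\ell\ge1$. At $\ell=1$ this is (2), so the two proofs rest on the same condition.

We state (2) explicitly because boundedness alone does not imply (6). Take $n=2$, $K_1=(2,1)^T$, $\mathcal X=[-1,0]\times[-1,1]$, and let $\varphi$, $d$, $\nu$ and $x$ vanish identically. The function

$$
\varphi_s(x')=\min\Big\{1,\sqrt{\max\{x_1',0\}}\Big\}
$$

is bounded and vanishes on $\mathcal X$. Yet $\xi=(\ell^{-4},2\ell^{-3})$ is an equilibrium of (5) for every $\ell\ge1$, so the error need not tend to zero.

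For an arbitrary bounded extension, with $|\varphi_s|\le B$, the proof above still gives two conclusions.

1. Suppose that $\varphi$ has Lipschitz constant $\bar\varphi$ on $\mathcal X$ and that the trajectory stays at distance at least $r>0$ from the complement of $\mathcal X$. Separating $\|x'-x\|<r$ from $\|x'-x\|\ge r$ gives (2) along the trajectory, with $L=\max\{\bar\varphi,2B/r\}$. The proof uses (2) nowhere else, so (6) holds.
2. Without these conditions, $|v_n|\le2B/\ell$. Taking $L=0$ and adding $2B/\ell$ to $W$ gives (6) for all $\ell\ge1$, with the extra term $8\kappa B/(\beta\ell)$ on the right.

## IV. Example: Coefficients for the Van der Pol Observer

The Van der Pol example of [1] has $n=5$. For this dimension, Lemma 1 gives $k_{i1}=2$ and $k_{i2}=4,\frac32,\frac23,\frac14$.

Formula (4) also recovers the coefficients used in [1] without solving any equation. The eigenvalues chosen there form the pairs $(-0.1,-0.5)$, $(-0.2,-0.4)$ twice, and $(-0.3,-0.3)$. Each pair has sum $-0.6$. With $q=\lambda(\lambda+0.6)$, the desired polynomial is

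$$
(q+0.05)(q+0.08)^2(q+0.09)=q^4+0.3q^3+0.0333q^2+0.001616q+0.0000288 .
$$

We may therefore take $k_{i1}=0.6$ and let the $k_{i2}$ be the ratios of consecutive coefficients. After rounding, these are the published values $0.3$, $0.111$, $0.0485$ and $0.0178$.

## V. Conclusions

For Hurwitz $M$ and under (2), the Astolfi–Marconi bound follows from a single variation-of-constants estimate. Admissible positive coefficients exist in closed form for every $n\ge2$. Neither fact requires general eigenvalue assignment, whose scope is examined in Appendix B.

## Appendix

### A. Proof of Lemma 1

In the system $\dot\varepsilon=M\varepsilon$, where $v_0=v_n=0$, replace the coordinate $u_i$ by $\eta_i=v_{i-1}-u_i$. By (3),

$$
\dot\eta_1=-k_{11}\eta_1-v_1,\qquad
\dot\eta_i=-k_{i1}\eta_i+k_{i-1,2}\,\eta_{i-1}\quad(i\ge2),\qquad
\dot v_i=v_{i+1}+k_{i2}\eta_i .
$$

Order the coordinates as $\eta_1,\dots,\eta_m,v_m,\dots,v_1$. The system matrix is then $T-bc^T$, where $b$ and $c$ are the first and last unit vectors, and $T$ is lower triangular with $\det(\lambda I-T)=\prod_j\lambda(\lambda+k_{j1})$. For large $\lambda$, forward substitution shows that $(\lambda I-T)^{-1}b$ has entries $\eta_i=p_{i-1}/\prod_{j\le i}(\lambda+k_{j1})$ and last entry $\sum_i\lambda^{-i}k_{i2}\eta_i$. Inserting this into

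$$
\det(\lambda I-M)=\det(\lambda I-T)\,\big(1+c^T(\lambda I-T)^{-1}b\big)
$$

gives (4). For the stated coefficients, $p_i=\binom mi$, so (4) equals $(\lambda(\lambda+2)+1)^m=(\lambda+1)^{2m}$. $\triangleleft$

Formula (4) is the solved form of the recursion in the appendix of [1]. The $\eta_i$ form a cascade of first-order filters, and filtering the output injection is studied as a design principle in [9].

### B. On assigning the eigenvalues of $M$

Nothing above depends on this subsection. Lemma 1 of [1], where the coefficients are introduced as positive, asserts that every monic Hurwitz polynomial of degree $2m$ is a characteristic polynomial of $M$.

First allow real coefficients. By (4), the procedure of [1], credited there to L. Praly, is repeated division. If $\mathcal P_i$ is real and monic of degree $2i$, then $(\mathcal P_i(\lambda)-\mathcal P_i(0))/\lambda$ has odd degree, and so has a real root $-k_{i1}$. Thus

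$$
\mathcal P_i=\lambda(\lambda+k_{i1})\mathcal P_{i-1}+p_i,\qquad p_i=\mathcal P_i(0),
$$

with $\mathcal P_{i-1}$ monic. Descending from $i=m$ puts any $\mathcal P_m$ in the form (4). The choice $k_{i2}=p_i/p_{i-1}$ then assigns $\mathcal P_m$, provided that $p_1,\dots,p_{m-1}\ne0$. The procedure in [1] divides by the same numbers without checking that they are nonzero.

The exceptional polynomials lie in the images of the hyperplanes $p_i=0$ under a polynomial map $\mathbb R^{2m}\to\mathbb R^{2m}$. Hence real coefficients assign almost every monic polynomial. We do not decide whether they assign every Hurwitz one. Positive coefficients do not.

**Proposition 2.** *For every sufficiently large $n$, some monic Hurwitz polynomial of degree $2n-2$ is not the characteristic polynomial of $M$ for any positive coefficients.*

*Proof.* Suppose that, for infinitely many $m$, positive coefficients assign all such polynomials. Let $\sigma=7/4$ and

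$$
F(z)=(1+\sigma z+z^2)(1+z^2)^{m-1}=(1+z^2)^m+\sigma z(1+z^2)^{m-1}.
$$

For $s>0$ the polynomial $F(\lambda+s)$ is Hurwitz, so it has the form (4) with positive parameters. Each $k_{j1}$ is at most its coefficient of $\lambda^{2m-1}$, and each $p_i$ is at most its coefficient of $\lambda^{2m-2i}$. The parameters therefore converge along a sequence $s\to0$. Since $F(z)=z^{2m}F(1/z)$, we obtain

$$
F(z)=\sum_{i=0}^m p_iz^{2i}\prod_{j>i}(1+a_jz),\qquad a_j\ge0,\quad p_i\ge0,\quad p_0=1 .
\tag{8}
$$

The right side equals $\prod_j(1+a_jz)\cdot\big(1+p_1z^2-p_1a_1z^3+O(z^4)\big)$. Comparing the coefficients of $z$ and $z^3$ in $\log F$ gives

$$
\sum_ja_j=\sigma,\qquad \sum_ja_j^3=\sigma^3-3\sigma+3p_1a_1\ge\frac{\sigma}{16}.
$$

So the largest $a_j$, say $a_J$, lies in $[1/4,\sigma]$. We show that this is impossible as $m\to\infty$.

For $z>0$, let $\pi_i(z)$ be the $i$th term of (8) divided by $F(z)$. These weights sum to one. The coefficient of $z^{2i}$ in (8) gives $p_i\le\binom mi$, so

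$$
\pi_i(z)\le e^{\sigma z}\binom mi\frac{z^{2i}}{(1+z^2)^m}.
$$

By the weak law of large numbers for the binomial distribution, $i/m$ tends to $z^2/(1+z^2)$ in probability under these weights. Moreover,

$$
\rho(z):=\frac{1-\sigma z+z^2}{1+\sigma z+z^2}=\frac{F(-z)}{F(z)}=\sum_i\pi_i(z)g_i(z),\qquad g_i(z):=\prod_{j>i}\frac{1-a_jz}{1+a_jz},
$$

and $\rho>0$ because $\sigma<2$.

On $z\ge0$, the $j$th factor has modulus at most one and is $2a_j$-Lipschitz. Thus $g_J$ is $2(\sigma-a_J)$-Lipschitz, with $g_J(0)=1$. By the Arzelà–Ascoli theorem, we may pass to a subsequence along which $g_J\to g$ locally uniformly, $a_J\to\alpha\ge1/4$, and $J/m\to z_0^2/(1+z_0^2)$ for some $z_0\in[0,\infty]$. The last ratio is read as $1$ if $z_0=\infty$.

Fix $0<z<1/\alpha$. For large $m$ all factors lie in $[0,1]$, so $g_i(z)$ is nondecreasing in $i$. The weights concentrate on $i<J$ if $z<z_0$, and on $i\ge J$ if $z>z_0$. In the limit,

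$$
\rho(z)\le g(z)\,\frac{1-\alpha z}{1+\alpha z}\quad\text{if }z<z_0,\qquad\qquad \rho(z)\ge g(z)\quad\text{if }z>z_0 .
$$

Each possible value of $z_0$ gives a contradiction.

- If $z_0\ge1/\alpha$, letting $z\uparrow1/\alpha$ gives $\rho(1/\alpha)\le0$.
- If $0<z_0<1/\alpha$, letting $z\to z_0$ from both sides gives $\rho(z_0)\le\rho(z_0)\frac{1-\alpha z_0}{1+\alpha z_0}<\rho(z_0)$.
- If $z_0=0$, then $\rho(z)\ge g(z)\ge1-2(\sigma-\alpha)z$ for small $z>0$, whereas $\rho(z)=1-2\sigma z+O(z^2)$. $\triangleleft$
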